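# On the Efficiency Limits of Nuisance-Free Inference in Semiparametric Exponential Family Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Ning and Liu estimate and test the edges of an exponential family graphical model with a pairwise loss from which the unknown base measures cancel. We determine what this cancellation can cost and how much of the cost another loss could avoid. Suppose that the variables lie in $[0,1]$ and that the coefficients of a node have $\ell_1$-norm at most $\Lambda$. The worst-case efficiency of their loss is then exactly $8(1+e^\Lambda)/(3+e^\Lambda)^2\sim 8e^{-\Lambda}$. No nuisance-free pairwise estimating equation for that node can guarantee more than $\operatorname{sech}^2(\Lambda/4)\sim4e^{-\Lambda/2}$. A convex exponential loss guarantees exactly this value, for all base measures and in every dimension. The same two exponents govern symmetric edge tests. For equations built from $m$-tuples of observations, $m$ of order $\Lambda$ is necessary and sufficient for a constant, dimension-free guarantee.

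## 1 Introduction

Let $\boldsymbol X=(X_1,\dots,X_d)^T$ follow the semiparametric exponential family graphical model of Yang, Ning and Liu (2015),

$$P(\mathrm d\boldsymbol x)\propto\exp\Big(\sum_{j<k}\beta_{jk}x_jx_k\Big)\prod_{j=1}^d\mu_j(\mathrm dx_j).\tag{1.1}$$

The base measures $\mu_j$ are unknown and may be discrete, continuous or neither. Those authors estimate $\boldsymbol\beta_j=(\beta_{jk})_{k\ne j}$ with a logistic loss summed over pairs of observations, and they test an edge by adding the scores of its two endpoints. Their method is *nuisance-free*: no base measure is ever specified or fitted. They obtain the optimal rate of convergence, and their simulations suggest that little testing efficiency is lost.

We ask for the best efficiency guarantee that a method of this kind can have uniformly over base measures. This is the analogue of the question that Hodges and Lehmann (1956) answered for the Wilcoxon test. We take $\boldsymbol X\in[0,1]^d$, which covers all bounded data after rescaling, and call $\|\boldsymbol\beta_j\|_1$ the *width* of node $j$. The paper makes three contributions.

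First, we solve the pairwise estimation problem exactly. At width $\Lambda$, the logistic loss inflates variances by a factor of about $e^\Lambda/8$ in the worst case. Another pairwise loss can reduce this factor to $\cosh^2(\Lambda/4)\sim e^{\Lambda/2}/4$, and none can reduce it further.

Second, we show that the symmetry $\beta_{jk}=\beta_{kj}$ changes neither exponent. The composite pairwise score test has worst-case efficiency of order $e^{-\Lambda}$. No composite of pairwise scores can guarantee more than $1-\tanh^4(\Lambda/4)$, and this ceiling is attainable within a factor of four.

Third, we bound what is gained by replacing pairs with $m$-tuples. The best dimension-free guarantee lies between $e^{-7\Lambda/m}$ and $16e^{-\Lambda/(4m-6)}$. Hence no fixed order has a positive guarantee over the whole model.

### 1.1 Related Works

Conditioning on order statistics goes back to Kalbfleisch (1978), and its pairwise version is due to Liang and Qin (2000). It was developed by Chan (2013), extended to high dimensions by Ning, Zhao and Liu (2017), and used for general dependence models by Sei and Yano (2024). For the nodewise model, Luo and Tsai (2012) study maximum likelihood. Goldberg and Gorfine (2019) compute the efficient score and note that the pairwise estimator is inefficient, although it is close to maximum likelihood in their complete-data simulations. We know of no earlier sharp bound on this loss that is uniform in the base measure, and of no ceiling for all nuisance-free equations.

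For parametric models, Liang and Jordan (2008), Marlin and de Freitas (2011) and Koehler, Heckett and Risteski (2023) compare local estimators with one another or with maximum likelihood. The exponential loss is familiar from RankBoost (Freund et al., 2003) and interaction screening (Vuffray et al., 2016). Our contribution concerning that loss is its exact minimax property.

Several tools are borrowed. Kantorovich's inequality was used to bound efficiency by Tukey (1948) and Bloomfield and Watson (1975). The view of a $U$-statistic's mean as a polynomial in the distribution is that of Halmos (1946). One step of Lemma A.1 is the elementary inequality of Clauser et al. (1969).

### 1.2 Notation

We write $\boldsymbol X_{\setminus j}$ for $\boldsymbol X$ without its $j$-th coordinate, and $\mathbf v^{\otimes2}=\mathbf v\mathbf v^T$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$. Operators act on random vectors coordinatewise, and $\preceq$ is the order of quadratic forms. Put

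$$\mathsf K(\kappa)=4\kappa/(1+\kappa)^2 .$$

This function decreases on $[1,\infty)$ and satisfies $\mathsf K(e^{2u})=\operatorname{sech}^2u$.

### 1.3 Paper Organization

The model and the extremal examples are in §2, and the procedures are in §3. The theorems are stated in §4, evaluated in §5 and discussed in §6. The appendices contain all proofs.

## 2 Graphical Models of Bounded Width

**Definition 2.1.** For $\Lambda>0$, let $\mathcal P_j(\Lambda)$ be the set of laws (1.1) on $[0,1]^d$ with $\|\boldsymbol\beta_j\|_1\le\Lambda$ in which no base measure is a point mass. Let $\mathcal P_{jk}(\Lambda)$ be the set of laws in $\mathcal P_j(\Lambda)\cap\mathcal P_k(\Lambda)$ with $\beta_{jk}=0$.

Call a function *additive* at node $j$ if it has the form $a(X_j)+b(\boldsymbol X_{\setminus j})$. The square-integrable additive functions form a subspace $\mathcal N_j$. It is closed, because $P$ has a density bounded above and below with respect to a product measure. Let $\Pi_j$ be the projection onto $\mathcal N_j^\perp$, and set

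$$\boldsymbol T_j=X_j\boldsymbol X_{\setminus j},\qquad \mathbf I_j=\mathbb E(\Pi_j\boldsymbol T_j)^{\otimes2}.$$

The matrix $\mathbf I_j$ is positive definite. It is the efficient information for $\boldsymbol\beta_j$ in the conditional model of $X_j$ with unknown base measure (Goldberg and Gorfine, 2019, Lemma 5). For binary $X_j$, it is the information for the slopes in logistic regression.

For an edge, let $I_{jk}$ be the squared distance from $X_jX_k$ to

$$(\mathcal N_j\cap\mathcal N_k)+\operatorname{span}\{X_jX_l,\ X_kX_l: l\neq j,k\}.$$

This is the efficient information for $\beta_{jk}$ in the conditional model of $(X_j,X_k)$. The joint model has at least as much information as either conditional model, so our ceilings also hold relative to the joint model.

### 2.1 Examples

Four families supply all our ceilings. In each, $Y=X_j$ and $U=X_k$ are nonadjacent and take values in $\{0,1\}$. Nodes that are not displayed are independent fair coins.

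**Single Edge:** For $t>0$ and $z\in\{0,1/N,\dots,1\}$,
$$P_t(y,u,z)\propto t^ye^{\Lambda z(y-1/2)}.\tag{2.1}$$

**Two Disjoint Edges:** For $t,r>0$ and binary $z_1,z_2$,
$$P_{t,r}(y,u,z_1,z_2)\propto t^ye^{\Lambda z_1(y-1/2)}\,r^ue^{\Lambda z_2(u-1/2)}.\tag{2.2}$$

**Rare Cells:** For $\epsilon,\kappa>0$, $\lambda=\pm\Lambda$ and binary $z$,
$$P(y,u,z)\propto\epsilon^ye^{\lambda yz}\nu_{uz},\qquad(\nu_{00},\nu_{01},\nu_{10},\nu_{11})=(1,\ \epsilon,\ \epsilon^2,\ \kappa e^{-\lambda}\epsilon^2).\tag{2.3}$$

**Common Neighbor:** For $t>0$, $\zeta=e^{-\Lambda}/3$ and binary $z$,
$$P(y,u,z)\propto\zeta^zt^{y+u}e^{\Lambda z(y+u)}.\tag{2.4}$$

All four belong to $\mathcal P_j(\Lambda)$, and (2.2) and (2.4) belong to $\mathcal P_{jk}(\Lambda)$.

## 3 Nuisance-Free Estimation and Testing

### 3.1 Nuisance-Free Kernels

Let $\mathcal Q_j(\boldsymbol\beta_j)$ be the nodewise model. It consists of all laws on $[0,1]^d$ of the form $\exp(x_j\boldsymbol\beta_j^T\boldsymbol x_{\setminus j})\,\mu(\mathrm dx_j)\,\nu(\mathrm d\boldsymbol x_{\setminus j})$.

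**Definition 3.1.** A *nuisance-free kernel of order $m$* at node $j$ assigns to each $\boldsymbol\beta_j$ a bounded symmetric function $\mathbf h(\boldsymbol x_1,\dots,\boldsymbol x_m;\boldsymbol\beta_j)\in\mathbb R^{d-1}$ that has mean zero under $Q^{\otimes m}$ for every $Q\in\mathcal Q_j(\boldsymbol\beta_j)$.

The kernel need not be a gradient, and it may depend on $\Lambda$ and $d$. At the true parameter, put

$$\mathbf g(\boldsymbol x)=\mathbb E\,\mathbf h(\boldsymbol x,\boldsymbol X_2,\dots,\boldsymbol X_m),\qquad\mathbf G=\mathbb E[\mathbf g\boldsymbol T_j^T],\qquad\mathbf V=\mathbf G^{-1}\,\mathbb E[\mathbf g^{\otimes2}]\,\mathbf G^{-T}.$$

Tilting $P$ by a bounded function of $X_j$, or of $\boldsymbol X_{\setminus j}$, keeps it in $\mathcal Q_j(\boldsymbol\beta_j)$. Differentiating the mean of $\mathbf h$ along such tilts gives

$$\mathbf g\perp\mathcal N_j.\tag{3.1}$$

Under the usual smoothness conditions, $\mathbf V$ is the asymptotic covariance of the root of the $U$-statistic with kernel $\mathbf h$. Our results concern $\mathbf V$ itself and do not need those conditions. Define

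$$\operatorname{eff}_j(\mathbf h,P)=\min_{\mathbf v\ne0}\frac{\mathbf v^T\mathbf I_j^{-1}\mathbf v}{\mathbf v^T\mathbf V\mathbf v},$$

with value zero if $\mathbf G$ is singular.

### 3.2 Margin Losses

For two observations, let $D=(x_j-x_j')\boldsymbol\beta_j^T(\boldsymbol x_{\setminus j}-\boldsymbol x'_{\setminus j})$. A *margin loss* averages $\ell(D)$ over all pairs, where $\omega=-\ell'$ is positive, continuous and satisfies $\omega(-u)=e^u\omega(u)$. Its kernel is

$$\mathbf h_\omega=\omega(D)(x_j-x_j')(\boldsymbol x_{\setminus j}-\boldsymbol x'_{\setminus j}),$$

and it is nuisance-free by (A.2) below. The loss of Yang, Ning and Liu and the exponential loss correspond to

$$\omega_{\log}(u)=(1+e^u)^{-1}\qquad\text{and}\qquad\omega_{\exp}(u)=e^{-u/2}.$$

Both losses are convex in $\boldsymbol\beta_j$.

### 3.3 Composite Score Tests

To test $\beta_{jk}=0$, take a nuisance-free kernel of order two at each endpoint. At node $j$, the decorrelated score is

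$$\psi_j=g_k-\boldsymbol\gamma_j^T\mathbf g_{\setminus k},\qquad\boldsymbol\gamma_j^T=\mathbf G_{k,\setminus k}\mathbf G_{\setminus k,\setminus k}^{-1}.$$

It is orthogonal to $\mathcal N_j$ and to every $X_jX_l$ with $l\ne j,k$. Define $\psi_k$ in the same way at node $k$.

A *composite test* has projected score $\psi=a_j\psi_j+a_k\psi_k$. The weight $a_j>0$ may depend on $\boldsymbol\beta_j$ and on the law of $(X_j,\boldsymbol\beta_j^T\boldsymbol X_{\setminus j})$, and likewise for $a_k$. The Pitman efficiency of the test is

$$\operatorname{eff}_{jk}(P)=\frac{(\mathbb E[\psi X_jX_k])^2}{I_{jk}\,\mathbb E\psi^2},$$

with value zero if this expression is undefined.

The test of Yang, Ning and Liu uses $\omega_{\log}$ and $a_j=a_k=1$. We use the full variance $\mathbb E\psi^2$ given by their Lemma A.5. It includes the covariance between the two nuisance blocks, which the formula displayed in their Theorem 4.7 omits.

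## 4 Theoretical Properties

### 4.1 Theoretical Results for Parameter Estimation

The guarantees rest on a spectral bound. For a function $F$, let

$$\square F=F(x_j,\boldsymbol x_{\setminus j})-F(x_j,\boldsymbol x'_{\setminus j})-F(x_j',\boldsymbol x_{\setminus j})+F(x_j',\boldsymbol x'_{\setminus j}).$$

Let $\mathcal T_\omega F(\boldsymbol x)$ be the mean of $\omega(D)\,\square F$ over $\boldsymbol x'\sim P$. The kernel $\mathbf h_\omega$ then has $\mathbf g=\mathcal T_\omega\boldsymbol T_j$. Put

$$s_j(\boldsymbol x)=(x_j-\tfrac12)\sum_{l\neq j}\beta_{jl}(x_l-\tfrac12),\qquad c_j=\mathbb Ee^{-s_j(\boldsymbol X)}.$$

**Proposition 4.1** (Spectrum of the pairwise operator)**.** For every $P\in\mathcal P_j(\Lambda)$, the operators $\mathcal T_\omega$ are self-adjoint, and

$$c_je^{-\Lambda/4}\,\Pi_j\preceq\mathcal T_{\exp}\preceq c_je^{\Lambda/4}\,\Pi_j.\tag{4.1}$$

Moreover,

$$\frac{\mathcal T_{\exp}}{2\cosh(\Lambda/2)}\preceq\mathcal T_{\log}\preceq\frac{\mathcal T_{\exp}}2\qquad\text{and}\qquad\frac{\Pi_j}{1+e^\Lambda}\preceq\mathcal T_{\log}\preceq\Pi_j.\tag{4.2}$$

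The weight $\omega_{\exp}(D)$ varies by a factor of up to $e^\Lambda$ across pairs. By (4.1), the spectrum on $\mathcal N_j^\perp$ varies by only the square root of that factor, whatever the base measures.

**Theorem 4.2** (Exact minimax efficiency)**.** Let $d\ge3$ and $\Lambda>0$.

(i) Every nuisance-free kernel of order two satisfies
$$\inf_{P\in\mathcal P_j(\Lambda)}\operatorname{eff}_j(\mathbf h,P)\le\operatorname{sech}^2(\Lambda/4).$$
This holds even if the infimum is restricted to Ising models with one edge.

(ii) The exponential loss attains equality in (i).

(iii) The logistic loss satisfies
$$\inf_{P\in\mathcal P_j(\Lambda)}\operatorname{eff}_j(\mathbf h_{\log},P)=\frac{8(1+e^\Lambda)}{(3+e^\Lambda)^2}.$$

(iv) If a margin loss attains equality in (i) for every $\Lambda$, then its $\omega$ is a multiple of $\omega_{\exp}$.

The ceiling in (i) has a simple cause. In (2.1), a pairwise equation combines the log odds ratios of the strata of $Z$ with weights that cannot depend on the base measure of $Y$. The ratio of the efficient weights ranges over an interval whose endpoints differ by a factor of $e^\Lambda$.

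### 4.2 Theoretical Results for Composite Score Tests

The score of node $k$ can depend on the base measure of node $j$, and conversely. A composite test might therefore escape Theorem 4.2. The next result shows that its guarantee exceeds $\operatorname{sech}^2(\Lambda/4)$ by less than a factor of two.

**Theorem 4.3** (Limits of symmetric tests)**.** Let $d\ge4$ and $\Lambda>0$. For a composite test, write $e=\inf_{P\in\mathcal P_{jk}(\Lambda)}\operatorname{eff}_{jk}(P)$.

(i) Every composite test has $e\le1-\tanh^4(\Lambda/4)\le8e^{-\Lambda/2}$.

(ii) The exponential loss with $a_j=1/c_j$ and $a_k=1/c_k$ has $e\ge\mathsf K(2e^{\Lambda/2})\ge\frac89e^{-\Lambda/2}$.

(iii) The test of Yang, Ning and Liu has $\frac{16}{25}e^{-\Lambda}\le e\le\frac{256}{27}e^{-\Lambda}$.

With $\kappa=e^{\Lambda/2}$, the ratio of the first bounds in (i) and (ii) is $(1+\kappa^2)(1+2\kappa)^2/(1+\kappa)^4<4$.

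The ceiling in (iii) comes from (2.4), which describes two rare labels with a common neighbor. That model has two edges and all widths at most $2\Lambda$, and each decorrelation vector has at most one nonzero entry. The loss therefore occurs well inside the sparse regime, for arbitrarily large $d$.

### 4.3 Theoretical Results for Higher-Order Kernels

**Theorem 4.4** (Order against width)**.** Let $\Lambda>0$.

(i) For $d=3$, every nuisance-free kernel of order $m\ge2$ satisfies
$$\inf_{P\in\mathcal P_j(\Lambda)}\operatorname{eff}_j(\mathbf h,P)\le16\exp\Big(-\frac\Lambda{4m-6}\Big).$$

(ii) For every $d$ and every $m\ge4$, some nuisance-free kernel of order $m$ satisfies
$$\inf_{P\in\mathcal P_j(\Lambda)}\operatorname{eff}_j(\mathbf h,P)\ge\mathsf K\big(e^{\Lambda/\lfloor m/4\rfloor}\big)\ge e^{-7\Lambda/m}.$$

For $m=2,3$, the exponential loss already guarantees $e^{-7\Lambda/m}$. The kernel in (ii) serves to show that the exponent in (i) has the right order. It is only piecewise smooth in $\boldsymbol\beta_j$, and we do not propose it as a practical estimator.

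## 5 Numerical Results

The table evaluates the exact worst-case efficiencies of Theorem 4.2. A binary node with four binary neighbors and unit coefficients has $\Lambda=4$.

| Width $\Lambda$ | 1 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Logistic loss | 0.910 | 0.622 | 0.134 | 0.020 | 0.0027 |
| Exponential loss (best possible) | 0.940 | 0.786 | 0.420 | 0.181 | 0.071 |

At small width the logistic loss is nearly efficient for every base measure. At large width its guarantee is roughly the square of the best one. These are worst-case values, and they do not say that the exponential loss is better in every individual model.

## 6 Conclusion

The worst-case variance inflation of the pairwise method can be reduced to about its square root by changing the loss, and no pairwise nodewise equation does better. Combining the two endpoints of an edge gains at most a constant factor, while raising the order divides the exponent by a factor of order $m$.

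The ceilings apply to the procedures of §3. They do not apply to methods that fit the base measures, or that estimate optimal weights for an over-identified system. The guarantees require bounded variables. The exact constant in Theorem 4.3 and the exact exponent in Theorem 4.4 remain open.

## A Proof of the Main Results

We write $Y=X_j$ and $\boldsymbol W=\boldsymbol X_{\setminus j}$, and drop the index $j$ from $s_j$, $c_j$ and $\boldsymbol T_j$. The lemmas stated here are proved in Appendix B.

### A.1 Proof of Proposition 4.1

Since $s-y\boldsymbol\beta_j^T\boldsymbol w$ is additive, $P=ce^s\,\mu\otimes\nu$ for some probability measures $\mu$ and $\nu$. Let $\mathbb E_0$ integrate over independent $y,y'\sim\mu$ and $\boldsymbol w,\boldsymbol w'\sim\nu$. Subscripts $1,2,3,4$ denote evaluation at $(y,\boldsymbol w)$, $(y,\boldsymbol w')$, $(y',\boldsymbol w)$ and $(y',\boldsymbol w')$. With $S=(s_1+s_2+s_3+s_4)/2$, we have

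$$D=\square s,\qquad s_1+s_4=S+D/2,\qquad s_2+s_3=S-D/2.$$

Each of the swaps $y\leftrightarrow y'$ and $\boldsymbol w\leftrightarrow\boldsymbol w'$ changes the sign of $\square H$. So for every bounded weight $\Omega$ that is invariant under both swaps,

$$\mathbb E_0[\Omega F_1\square H]=\tfrac14\mathbb E_0[\Omega\,\square F\,\square H].\tag{A.1}$$

The function $\rho(u)=e^{u/2}\omega(u)$ is even. Hence

$$\langle F,\mathcal T_\omega H\rangle=c^2\,\mathbb E_0[e^{s_1+s_4}\omega(D)F_1\square H]=\frac{c^2}4\mathbb E_0[e^S\rho(D)\,\square F\,\square H].\tag{A.2}$$

Thus $\mathcal T_\omega$ is self-adjoint and vanishes on $\mathcal N_j$. The identity holds for every law in $\mathcal Q_j(\boldsymbol\beta_j)$, and taking $F=1$ shows that $\mathbf h_\omega$ is nuisance-free.

**Lemma A.1.** Let $s(y,\boldsymbol w)=a(y)b(\boldsymbol w)$ with $\|a\|_\infty\|b\|_\infty\le\theta$. For every $F\in L^2(\mu\otimes\nu)$,
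$$\tfrac14\mathbb E_0[e^S(\square F)^2]\le e^\theta\,\mathbb E_0[e^{s_1}F_1^2].$$

The lemma applies to both $s$ and $-s$ with $\theta=\Lambda/4$. It suffices to prove the operator bounds for $F\perp\mathcal N_j$. The lemma for $s$ and (A.2) give $\langle F,\mathcal T_{\exp}F\rangle\le ce^\theta\|F\|^2$.

For the reverse bound, put $H=e^sF$. Since $F\perp\mathcal N_j$, the function $H$ integrates to zero in each argument under $\mu$ and $\nu$. Therefore $\mathbb E_0[F_1\square H]=\mathbb E_0[F_1H_1]=\|F\|^2/c$. By (A.1), Cauchy–Schwarz and the lemma for $-s$,

$$\frac{\|F\|^4}{c^2}\le\tfrac14\mathbb E_0[e^S(\square F)^2]\cdot\tfrac14\mathbb E_0[e^{-S}(\square H)^2]\le\frac{\langle F,\mathcal T_{\exp}F\rangle}{c^2}\cdot\frac{e^\theta\|F\|^2}{c}.$$

This proves (4.1).

For the logistic loss, $\rho(D)=1/(2\cosh(D/2))$ and $|D|\le\Lambda$. This gives the first half of (4.2). Together with (4.1) and $c\ge e^{-\theta}$, it gives $\mathcal T_{\log}\succeq\Pi_j/(1+e^\Lambda)$. Finally, by Cauchy–Schwarz,

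$$e^S\rho(D)(\square F)^2=\frac{(\square F)^2}{e^{-s_1-s_4}+e^{-s_2-s_3}}\le e^{s_1+s_4}(F_1+F_4)^2+e^{s_2+s_3}(F_2+F_3)^2 .$$

Since $\mathbb EF=0$, each term on the right has $\mathbb E_0$-mean $2\|F\|^2/c^2$. Hence $\mathcal T_{\log}\preceq\Pi_j$. ∎

### A.2 Proof of Theorem 4.2

The first lemma turns a spectral bound into a guarantee.

**Lemma A.2** (Kantorovich)**.** Let $\Pi$ be an orthogonal projection, and let $\mathcal T$ be self-adjoint with $\alpha\Pi\preceq\mathcal T\preceq\kappa\alpha\Pi$ for some $\alpha>0$. Then
$$\langle F,\mathcal TF\rangle^2\ge\mathsf K(\kappa)\,\|\mathcal TF\|^2\|\Pi F\|^2\quad\text{for all }F.$$
If $\Pi=\Pi_j$ and $\mathbf g$ is a nonzero multiple of $\mathcal T\boldsymbol T$, then $\operatorname{eff}_j(\mathbf h,P)\ge\mathsf K(\kappa)$.

The next two lemmas concern the examples of §2.1. There, let $Z$ denote the displayed node or nodes other than $Y$ and $U$. Define

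$$R=(Y-\mathbb E[Y|Z])(U-\mathbb E[U|Z]),\qquad J_z=\mathbb E[R^2\mathbf 1_{Z=z}],\qquad C_z(\psi)=\mathbb E[\psi R\,\mathbf 1_{Z=z}],$$

$$\mathsf B(C,J)=\frac{(\sum_zC_z)^2}{(\sum_zC_z^2/J_z)(\sum_zJ_z)},$$

with $\mathsf B(0,J)=0$. Rescaling $C$ or $J$ does not change $\mathsf B$.

**Lemma A.3.** In (2.1)–(2.4), if $\psi$ is a nonzero multiple of $(\mathbf G^{-1}\mathbf g)_k$, then $\operatorname{eff}_j\le\mathsf B(C(\psi),J)$. In (2.2) and (2.4), if $\psi$ is a composite score, then $\operatorname{eff}_{jk}\le\mathsf B(C(\psi),J)$.

**Lemma A.4.** Consider (2.1), or (2.2) with $r$ fixed, and let $M$ be the normalizing constant. For a nuisance-free kernel of order $m$ at node $j$, each entry of $\mathbf G$ and of $C_z(\mathbf g)$ equals $tM^{-m}$ times a polynomial in $t$ of degree at most $m-2$.

In (2.1) we have $J_z=P_t(Z=z)\operatorname{Var}(Y|Z=z)/4$. Thus, as a function of $z$,

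$$J_z\propto\operatorname{sech}\big((\Lambda z+\log t)/2\big).\tag{A.3}$$

**Part (i).** Use (2.1) with $N=1$, and put $\kappa=e^{\Lambda/2}$. We may assume that $\mathbf G$ is invertible for every $t$, since otherwise the infimum is zero. By Lemma A.4 with $m=2$, the vector $C=C((\mathbf G^{-1}\mathbf g)_k)$ does not depend on $t$. If $C_0+C_1=0$, Lemma A.3 finishes the proof. Otherwise, normalize $C$ so that $C_0+C_1=1$.

By (A.3), $J_1/J_0$ tends to $\kappa$ as $t\to0$ and to $1/\kappa$ as $t\to\infty$. The two limits of $1/\mathsf B$ are

$$(1+\kappa)(C_0^2+C_1^2/\kappa)\qquad\text{and}\qquad(1+\kappa)(C_0^2/\kappa+C_1^2).$$

Their average is $(1+\kappa)^2(C_0^2+C_1^2)/(2\kappa)\ge1/\mathsf K(\kappa)$. Lemma A.3 now gives (i).

**Part (ii).** Apply Lemma A.2 to (4.1) with $\kappa=e^{\Lambda/2}$, and combine the result with (i).

**Part (iii).** By (4.1) and the first half of (4.2), Lemma A.2 applies to $\mathcal T_{\log}$ with
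$$\kappa=e^{\Lambda/2}\cosh(\Lambda/2)=(1+e^\Lambda)/2 .$$
The stated value equals $\mathsf K(\kappa)$, so it is a lower bound. For the matching upper bound, we show that every margin loss satisfies

$$\inf_{P\in\mathcal P_j(\Lambda)}\operatorname{eff}_j(\mathbf h_\omega,P)\le\mathsf K\big(\omega(0)/\omega(\lambda)\big),\qquad\lambda=\pm\Lambda.\tag{A.4}$$

This suffices because $\omega_{\log}(0)/\omega_{\log}(\Lambda)=(1+e^\Lambda)/2$.

We first record some facts about margin losses in (2.3) and (2.4). By (A.2), $\mathbf G$ is symmetric and positive definite, so $\psi_j$ is a nonzero multiple of $(\mathbf G^{-1}\mathbf g)_k$. The coordinates $g_U,g_Z$ do not involve the fair coins and are orthogonal to $Y$. So the entries of $\mathbf G$ between $\{U,Z\}$ and the coins vanish, and

$$\psi_j=g_U-\gamma g_Z,\qquad\gamma=\frac{\sum_uP(1,u,1)\,g_U(1,u,1)}{\sum_uP(1,u,1)\,g_Z(1,u,1)}.\tag{A.5}$$

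Since $Z$ is binary, $\psi_j$ is orthogonal to all functions of $(Y,Z)$ and of $(U,Z)$. We may therefore replace $R$ by $YU$ in $C_z(\psi_j)$. Using conditional independence for the second identity, we obtain

$$C_z(\psi_j)=P(1,1,z)\,\psi_j(1,1,z),\qquad\frac1{J_z}=\sum_{y,u}\frac1{P(y,u,z)}.\tag{A.6}$$

Now take (2.3) with $\kappa=\omega(0)/\omega(\lambda)$, and let $\epsilon\to0$. The law of $(Y,U,Z)$ concentrates at the origin, so $(g_U,g_Z)(1,u,z)\to\omega(\lambda z)(u,z)$. Since $P(1,1,1)=o(P(1,0,1))$, (A.5) gives $\gamma\to0$. By (A.6),

$$\epsilon^{-3}(J_0,J_1)\to(1,\kappa),\qquad\epsilon^{-3}(C_0,C_1)\to(\omega(0),\ \kappa\,\omega(\lambda))=\omega(0)(1,1).$$

Hence $\mathsf B\to4/\{(1+1/\kappa)(1+\kappa)\}=\mathsf K(\kappa)$, which proves (A.4).

**Part (iv).** By (A.4), equality for every $\Lambda$ forces $|\log(\omega(\lambda)/\omega(0))|\le|\lambda|/2$ for all real $\lambda$. Since $\omega(-\lambda)/\omega(\lambda)=e^\lambda$, it follows that $\omega(\lambda)=\omega(0)e^{-\lambda/2}$. ∎

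### A.3 Proof of Theorem 4.3

**Step (i): The guarantees.** Let $P\in\mathcal P_{jk}(\Lambda)$, and let $\boldsymbol X_*$ collect the nodes other than $j$ and $k$. Put $\mathcal H_j=L^2(X_j,\boldsymbol X_*)\ominus L^2(\boldsymbol X_*)$, and define $\mathcal H_k$ likewise. Conditional independence gives $\mathcal H_j\perp\mathcal H_k$, and

$$\mathcal N_j=L^2(\boldsymbol X_*)\oplus\mathcal H_k\oplus(\mathcal N_j\cap\mathcal H_j).$$

The same holds with $j$ and $k$ exchanged. So $\Pi_j$ and $\Pi_k$ both preserve $L^2(\boldsymbol X_*)$, $\mathcal H_j$, $\mathcal H_k$ and the orthogonal complement of their sum. On each of these four spaces, one of the two projections is zero or the identity. Hence they commute, and

$$\Pi\preceq\Pi_j+\Pi_k\preceq2\Pi,$$

where $\Pi$ projects onto $(\mathcal N_j\cap\mathcal N_k)^\perp$.

Let $\mathcal T^j$ and $\mathcal T^k$ be the operators of a margin loss at the two nodes, and put

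$$\mathcal T=a_j\mathcal T^j+a_k\mathcal T^k,\qquad F=X_jX_k-X_j\boldsymbol\gamma_j^T\boldsymbol X_*-X_k\boldsymbol\gamma_k^T\boldsymbol X_*.$$

Each operator vanishes on its own additive space, so $\psi=\mathcal TF$. The orthogonality relations of §3.3 give $\mathbb E[\psi X_jX_k]=\langle F,\mathcal TF\rangle$. Also $\|\Pi F\|^2\ge I_{jk}$ by the definition of $I_{jk}$.

By Proposition 4.1, the spectrum of $\mathcal T$ on the range of $\Pi$ lies in $[e^{-\Lambda/4},2e^{\Lambda/4}]$ in case (ii), and in $[(1+e^\Lambda)^{-1},2]$ in case (iii). Lemma A.2 gives efficiencies of at least

$$\mathsf K(2e^{\Lambda/2})\ge\tfrac89e^{-\Lambda/2}\qquad\text{and}\qquad\mathsf K(2+2e^\Lambda)\ge\mathsf K(4e^\Lambda)\ge\tfrac{16}{25}e^{-\Lambda}.$$

**Step (ii): The ceiling for the logistic test.** Take (2.4) and let $t\to0$. In the limit, $Y=U=0$ and $Z$ has odds $\zeta$. Writing $\omega=\omega_{\log}$, we have

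$$g_U(1,u,z)\to\frac{u\,b_z}{1+\zeta},\qquad b_z=\omega(\Lambda z)+\zeta\,\omega(\Lambda z-\Lambda).$$

The value $g_Z(1,0,1)$ has a positive limit, and $P(1,1,1)=o(P(1,0,1))$. So (A.5) gives $\gamma\to0$.

Note that $b_0\ge\frac12$ and $0<b_1\le\frac76e^{-\Lambda}$. By symmetry, $C(\psi_k)=C(\psi_j)$. Then (A.6) gives

$$\frac{J_1}{J_0}\to\frac{e^\Lambda}3,\qquad\frac{C_1}{C_0}\to\frac{e^\Lambda}3\cdot\frac{b_1}{b_0}\le\frac79 .$$

Since $\mathsf B\le(1+C_1/C_0)^2J_0/J_1$, Lemma A.3 yields $e\le\frac{256}{27}e^{-\Lambda}$.

**Step (iii): The ceiling for all composite tests.** Take (2.2). We may assume that the test is defined for all $t$ and $r$. Lemma A.4, applied at each endpoint, gives

$$C(\psi_j)=tM^{-2}\boldsymbol\alpha(r),\qquad C(\psi_k)=rM^{-2}\boldsymbol\alpha'(t)$$

for some vectors $\boldsymbol\alpha(r),\boldsymbol\alpha'(t)\in\mathbb R^4$. The weight $a_j$ depends only on $t$, and $a_k$ depends only on $r$. Dividing by $a_ja_ktrM^{-2}$ shows that $C(\psi)$ is a positive multiple of

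$$\bar C(t,r)=\frac{\boldsymbol\alpha(r)}{r\,a_k(r)}+\frac{\boldsymbol\alpha'(t)}{t\,a_j(t)}.$$

Fix $0<\tau<\tanh(\Lambda/4)$, and index the strata by $\xi=(2z_1-1,2z_2-1)$. Here $J$ is a product of two factors of the form (A.3), and the ratio of the two values of each factor ranges over $(e^{-\Lambda/2},e^{\Lambda/2})$. So there are $t_{+1},t_{-1}$ such that, for each $\sigma\in\{\pm1\}^2$, the vector $J$ at $(t,r)=(t_{\sigma_1},t_{\sigma_2})$ is proportional to the probability vector

$$p_\sigma(\xi)=\tfrac14(1+\tau\sigma_1\xi_1)(1+\tau\sigma_2\xi_2).$$

Put $C^\sigma=\bar C(t_{\sigma_1},t_{\sigma_2})$. Since $\bar C$ is a function of $t$ plus a function of $r$,

$$\sum_\sigma\sigma_1\sigma_2\,C^\sigma=0.\tag{A.7}$$

Suppose that all four efficiencies exceed $1-\tau^4$. By Lemma A.3, each sum $n_\sigma=\sum_\xi C^\sigma_\xi$ is nonzero, and $q_\sigma=C^\sigma/n_\sigma$ satisfies

$$\sum_\xi\frac{(q_\sigma(\xi)-p_\sigma(\xi))^2}{p_\sigma(\xi)}=\frac1{\mathsf B(q_\sigma,p_\sigma)}-1<\frac{\tau^4}{1-\tau^4}.\tag{A.8}$$

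Write $p(f)=\sum_\xi p(\xi)f(\xi)$, and let $\varphi(\sigma)=\sigma_1\sigma_2\operatorname{sign}(n_\sigma)$. We claim that a single function $f$ satisfies, for all $\sigma$,

$$\varphi(\sigma)\,p_\sigma(f)>0\qquad\text{and}\qquad\operatorname{Var}_{p_\sigma}(f)\le(\tau^{-4}-1)\,p_\sigma(f)^2.\tag{A.9}$$

If $\varphi$ is one of $\pm1,\pm\sigma_1,\pm\sigma_2,\pm\sigma_1\sigma_2$, take $f=\varphi$. Then $f^2=1$ and $\varphi(\sigma)p_\sigma(f)\ge\tau^2$, which gives (A.9).

Otherwise, $\varphi$ takes one of its two values at exactly one point $\sigma^*$. Take
$$f(\xi)=\varphi(\sigma^*)(\sigma_1^*\xi_1+\sigma_2^*\xi_2-\tau).$$
Then $\varphi(\sigma)p_\sigma(f)\ge\tau$, and the variance is $2(1-\tau^2)\le(\tau^{-4}-1)\tau^2$. This proves the claim.

By Cauchy–Schwarz, (A.8) and (A.9), we have $|q_\sigma(f)-p_\sigma(f)|<|p_\sigma(f)|$. So $q_\sigma(f)$ has sign $\varphi(\sigma)$, and $\sigma_1\sigma_2C^\sigma(f)>0$ for all four $\sigma$. This contradicts (A.7). Letting $\tau\uparrow\tanh(\Lambda/4)$ gives

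$$e\le1-\tanh^4(\Lambda/4)\le2\operatorname{sech}^2(\Lambda/4)\le8e^{-\Lambda/2}.\qquad∎$$

### A.4 Proof of Theorem 4.4

**Part (i).** Use (2.1) with $N=2m-3$, and put $\delta=\Lambda/(2N)$. Index the strata by $l=Nz$, and consider $t_i=e^{-\Lambda i/N}$ for $i=0,\dots,N$. We may assume that the efficiency is positive at each $t_i$.

Since $d=3$, the function $\psi=G_{ZZ}\,g_U-G_{UZ}\,g_Z$ equals $\det(\mathbf G)\,(\mathbf G^{-1}\mathbf g)_k$. By Lemma A.4, $C(\psi)$ is a scalar multiple of a vector polynomial in $t$ of degree at most $2m-4$. It therefore stays in a fixed subspace of $\mathbb R^{N+1}$ of dimension at most $N$.

Form the square matrix whose $i$-th row is $C(\psi)$ at $t_i$, normalized to have sum one. This matrix is singular, so it is not strictly diagonally dominant. Some row $i$ thus has $\sum_{l\ne i}|C_l|\ge|C_i|$, and hence $\sum_{l\neq i}|C_l|\ge\frac12$.

At $t_i$, (A.3) lets us take $J_l=\operatorname{sech}(\delta(l-i))$. Then $J_i=1$ and
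$$J':=\sum_{l\ne i}J_l\le\frac{4e^{-\delta}}{1-e^{-\delta}}.$$
Cauchy–Schwarz gives $\sum_lC_l^2/J_l\ge1/(4J')$. By Lemma A.3,

$$\operatorname{eff}_j\le\frac{4J'}{1+J'}\le\frac{16e^{-\delta}}{1+3e^{-\delta}}\le16e^{-\Lambda/(4m-6)}.$$

**Part (ii).** Let $N=\lfloor m/4\rfloor$. It suffices to construct a kernel of order at most $4N$, because averaging over subsets raises the order and only rescales $\mathbf g$. For $\boldsymbol\beta_j=0$ use $\mathbf h_{\exp}$, which is then efficient by (4.1) with $\Lambda\downarrow0$. Assume from now on that $\boldsymbol\beta_j\ne0$. The idea is to round $s$ so that the efficient score becomes a rational function of the distribution, and then to clear its denominators.

*Construction.* The function $s$ is a function of $y$ times a function of $\boldsymbol w$. Split the range of each factor into $N$ equal intervals and round to midpoints. This defines $N$ cells for $y$, $N$ cells for $\boldsymbol w$, and a rounded product $\tilde s$ with $|\tilde s-s|\le\Lambda/(2N)$.

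For a finite measure $Q$ on $[0,1]^d$, let $\mu_Q$ and $\nu_Q$ be the marginals of $e^{-s}Q$. For bounded $F$, define

$$\mathcal A_QF(y,\boldsymbol w)=\int(e^{\tilde s}F)(y,\boldsymbol w')\,\nu_Q(\mathrm d\boldsymbol w')+\int(e^{\tilde s}F)(y',\boldsymbol w)\,\mu_Q(\mathrm dy').\tag{A.10}$$

This operator is linear in $Q$, and its values are additive. Let $\mathcal S$ be the span of the $2N$ cell indicators. It has dimension $2N-1$ and is invariant under $\mathcal A_Q$. Let $n_i$ be the value of $\int e^{\tilde s}\,\mathrm d\nu_Q$ on the $i$-th cell of $y$, and let $n_l'$ be the value of $\int e^{\tilde s}\,\mathrm d\mu_Q$ on the $l$-th cell of $\boldsymbol w$.

Modulo $\mathcal S$, the operator multiplies a function of $y$ supported in cell $i$ by $n_i$, and a function of $\boldsymbol w$ supported in cell $l$ by $n_l'$. Define

$$\chi_Q(x)=\det(x-\mathcal A_Q|_{\mathcal S})\prod_{i=1}^N(x-n_i)\prod_{l=1}^N(x-n_l').$$

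By the Cayley–Hamilton theorem, $\chi_Q(\mathcal A_Q)$ annihilates all bounded additive functions. It is also a homogeneous polynomial of degree $4N-1$ in $Q$. Expanding the integrals and symmetrizing, we obtain a bounded symmetric kernel $\mathbf h$ with

$$\Psi(Q):=\int e^{\tilde s-s}\,\chi_Q(\mathcal A_Q)\boldsymbol T\,\mathrm dQ=\int\mathbf h\,\mathrm dQ^{\otimes4N}.$$

*The kernel is nuisance-free.* Let $P=ce^s\mu\otimes\nu\in\mathcal Q_j(\boldsymbol\beta_j)$, so that $\mu_P=c\mu$ and $\nu_P=c\nu$. Put $\tilde P=e^{\tilde s-s}P$, and let $\tilde\Pi$ be the projection onto the orthogonal complement of $\mathcal N_j$ in $L^2(\tilde P)$.

If $\mathcal A_PF=0$, the two integrals in (A.10) are opposite constants. Their averages under $\mu$ and $\nu$ agree, so both vanish identically. In particular, $F\perp\mathcal N_j$ in $L^2(\tilde P)$.

Let $\tilde{\boldsymbol T}=\chi_P(\mathcal A_P)\boldsymbol T$. The difference $\tilde{\boldsymbol T}-\chi_P(0)\boldsymbol T$ is additive, and $\mathcal A_P\tilde{\boldsymbol T}=\chi_P(\mathcal A_P)\mathcal A_P\boldsymbol T=0$. Hence $\tilde{\boldsymbol T}=\chi_P(0)\tilde\Pi\boldsymbol T$, and $\Psi(P)=\int\tilde{\boldsymbol T}\,\mathrm d\tilde P=0$.

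*The factor $\chi_P(0)$ is nonzero.* All $n_i$ and $n_l'$ are positive, so it suffices to show that $\mathcal A_P$ is injective on $\mathcal S$. Suppose that $F=a(y)+b(\boldsymbol w)\in\mathcal S$ and $\mathcal A_PF=0$. Then $F$ is orthogonal to itself, so it vanishes almost everywhere. After shifting a constant, $b=0$ holds $\nu$-almost everywhere. The vanishing of the first integral in (A.10) gives $a\equiv0$, and the vanishing of the second then gives $b\equiv0$.

*Efficiency.* Differentiate $\Psi(P+\epsilon\delta_{\boldsymbol x})$ at $\epsilon=0$. Since $\chi_Q(\mathcal A_Q)$ depends on $Q$ only through $\mu_Q$ and $\nu_Q$,

$$4N\,\mathbf g=e^{\tilde s-s}\tilde{\boldsymbol T}+e^{-s}\boldsymbol A$$

for a bounded additive vector $\boldsymbol A$. Both $\mathbf g$ and the first term on the right are orthogonal to $\mathcal N_j$ in $L^2(P)$. Hence $\mathbb E[e^{-s}\boldsymbol A^T\boldsymbol A]=0$, and $\boldsymbol A=0$ almost surely.

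Thus $\mathbf g$ is a nonzero multiple of $\mathcal T\boldsymbol T$, where $\mathcal TF=e^{\tilde s-s}\tilde\Pi F$. This operator is self-adjoint in $L^2(P)$, and

$$\langle F,\mathcal TF\rangle=\min_{A\in\mathcal N_j}\int(F-A)^2\,\mathrm d\tilde P .$$

The right side lies between $e^{-\Lambda/(2N)}\|\Pi_jF\|^2$ and $e^{\Lambda/(2N)}\|\Pi_jF\|^2$. Lemma A.2 gives efficiency at least $\mathsf K(e^{\Lambda/N})\ge e^{-\Lambda/N}$. Finally, $N\ge m/7$. ∎

## B Proof of the Auxiliary Results

### B.1 Proof of Lemma A.1

By (A.1), the left side equals $\mathbb E_0[e^SF_1(F_1-F_2-F_3+F_4)]$. Put $q=e^{s/2}$, so that $e^S=q_1q_2q_3q_4$, and define

$$L(y,y')=\int F(y,\boldsymbol w)\,q(y,\boldsymbol w)\,q(y',\boldsymbol w)\,\nu(\mathrm d\boldsymbol w).$$

By Cauchy–Schwarz,

$$\mathbb E_0[e^SF_1F_4]=\mathbb E_0[L(y,y')L(y',y)]\le\mathbb E_0[L(y,y')^2]=\mathbb E_0[e^SF_1F_2].$$

Also,

$$\mathbb E_0[e^SF_1F_3]=\mathbb E_0\Big[\Big(\int F(y,\boldsymbol w)\,q(y,\boldsymbol w)\,q(y,\boldsymbol w')\,\mu(\mathrm dy)\Big)^2\Big]\ge0 .$$

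So the left side is at most $\mathbb E_0[e^SF_1^2]$. Write $a'=a(y')$ and $b'=b(\boldsymbol w')$. Then

$$S-s_1=\tfrac12\{a(b'-b)+a'(b'+b)\}\le\tfrac12\|a\|_\infty\big(|b'-b|+|b'+b|\big)\le\theta .\qquad∎$$

### B.2 Proof of Lemma A.2

The operator $\mathcal T$ vanishes on the kernel of $\Pi$, and $(\mathcal T-\alpha\Pi)(\kappa\alpha\Pi-\mathcal T)\succeq0$. Hence

$$(1+\kappa)\alpha\langle F,\mathcal TF\rangle\ge\|\mathcal TF\|^2+\kappa\alpha^2\|\Pi F\|^2\ge2\sqrt\kappa\,\alpha\,\|\mathcal TF\|\,\|\Pi F\| .$$

This is the first claim.

For the second claim, rescale $\mathbf g$ so that $\mathbf g=\mathcal T\boldsymbol T$. Then $\mathbf G$ is symmetric and $\mathbf G\succeq\alpha\mathbf I_j$. Given $\mathbf v\ne0$, put $\mathbf u=\mathbf G^{-1}\mathbf v$ and $F=\mathbf u^T\boldsymbol T$. The first claim and Cauchy–Schwarz give

$$\mathsf K(\kappa)\,(\mathbf v^T\mathbf V\mathbf v)(\mathbf u^T\mathbf I_j\mathbf u)\le(\mathbf u^T\mathbf v)^2\le(\mathbf u^T\mathbf I_j\mathbf u)(\mathbf v^T\mathbf I_j^{-1}\mathbf v).\qquad∎$$

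### B.3 Proof of Lemma A.3

By conditional independence, $R$ is orthogonal to every function that omits $Y$ and to every function that omits $U$. Moreover, $\langle R,YU\rangle=\|R\|^2$. Both $1/(\mathbf I_j^{-1})_{kk}$ and $I_{jk}$ are squared distances from $YU$ to spaces spanned by such functions. So both are at least $\|R\|^2=\sum_zJ_z$.

In all four examples, $\mathbb E[U|Z]$ is affine in $Z$, and

$$YU-R=Y\,\mathbb E[U|Z]+\mathbb E[Y|Z]\,(U-\mathbb E[U|Z]).$$

So any $\psi$ orthogonal to $\mathcal N_j$ and to all $YX_l$ with $l\ne j,k$ satisfies $\langle\psi,YU\rangle=\sum_zC_z(\psi)$. This covers $(\mathbf G^{-1}\mathbf g)_k$ and $\psi_j$. In (2.2) and (2.4), $\mathbb E[Y|Z]$ is also affine, so the same identity holds for $\psi_k$ and for the composite score.

Cauchy–Schwarz within each stratum gives $\|\psi\|^2\ge\sum_zC_z(\psi)^2/J_z$. These three facts prove the bound on $\operatorname{eff}_{jk}$. For $\operatorname{eff}_j$, take $\mathbf v$ to be the $k$-th coordinate vector, and note that $\psi=(\mathbf G^{-1}\mathbf g)_k$ has $\langle\psi,YU\rangle=1$ and $\|\psi\|^2=\mathbf V_{kk}$. ∎

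### B.4 Proof of Lemma A.4

Changing $t$ changes only the base measure of $Y$, so the kernel does not depend on $t$. For $y\in\{0,1\}$, the vector $M^mP(y,\boldsymbol w)\,\mathbf g(y,\boldsymbol w)$ is therefore $t^y$ times a polynomial in $t$ of degree at most $m-1$.

By (3.1), the vectors for $y=0$ and $y=1$ sum to zero. So each is divisible by $t$ and has degree at most $m-1$. That is,

$$P(y,\boldsymbol w)\,\mathbf g(y,\boldsymbol w)=tM^{-m}(2y-1)\,\boldsymbol\phi_t(\boldsymbol w),$$

where $\boldsymbol\phi_t(\boldsymbol w)$ is a polynomial in $t$ of degree at most $m-2$. Since $\sum_y(2y-1)(y-\mathbb E[Y|Z=z])=1$, we obtain

$$\mathbf G=tM^{-m}\sum_{\boldsymbol w}\boldsymbol\phi_t(\boldsymbol w)\boldsymbol w^T,\qquad C_z(\mathbf g)=tM^{-m}\sum_{\boldsymbol w:\,Z=z}\boldsymbol\phi_t(\boldsymbol w)\,(u-\mathbb E[U|Z=z]).$$

The conditional mean of $U$ does not depend on $t$, which completes the proof. ∎

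## References

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika* 62.

Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. *Biometrika* 100.

Clauser, J. F., Horne, M. A., Shimony, A. and Holt, R. A. (1969). Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.* 23.

Freund, Y., Iyer, R., Schapire, R. E. and Singer, Y. (2003). An efficient boosting algorithm for combining preferences. *J. Mach. Learn. Res.* 4.

Goldberg, Y. and Gorfine, M. (2019). Semiparametric analysis of the proportional likelihood ratio model and omnibus estimation procedure. arXiv:1906.00723.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* 27.

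Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. *J. Amer. Statist. Assoc.* 73.

Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*. arXiv:2210.00726.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Statist. Soc. B* 62.

Liang, P. and Jordan, M. I. (2008). An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. *ICML*.

Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. *Biometrika* 99.

Marlin, B. and de Freitas, N. (2011). Asymptotic efficiency of deterministic estimators for discrete energy-based models: ratio matching and pseudolikelihood. *UAI*. arXiv:1202.3746.

Ning, Y., Zhao, T. and Liu, H. (2017). A likelihood ratio framework for high-dimensional semiparametric regression. *Ann. Statist.* 45. arXiv:1412.2295.

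Sei, T. and Yano, K. (2024). Minimum information dependence modeling. *Bernoulli* 30. arXiv:2206.06792.

Tukey, J. W. (1948). Approximate weights. *Ann. Math. Statist.* 19.

Vuffray, M., Misra, S., Lokhov, A. Y. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*. arXiv:1605.07252.

Yang, Z., Ning, Y. and Liu, H. (2015). On semiparametric exponential family graphical models. arXiv:1412.8697v2.
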